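\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Zbb}{\mathbb{Z}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\dist}{dist}

\title{The Worst-Case Tracking Error of Lipschitz Density Control\\
Is Doubly Exponential for Densities Bounded Above and Below}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
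The maximum principle of Gaby and Ye for probability density control is formulated in $L^2$, for control vector fields with a fixed Lipschitz bound $M$ on a time interval $[0,T]$. We determine how accurately such controls can track a target density. Consider a smooth bounded connected domain of dimension $d\ge2$, and measurable initial and target densities lying between two fixed positive constants. We prove that, for large $MT$, the optimal terminal $L^2$ error of the worst pair lies between $\exp(-e^{CMT})$ and $\exp(-e^{cMT})$. The lower bound holds for one fixed pair and is a quantitative form of the Burago--Kleiner--McMullen obstruction. The upper bound needs no smoothness of the densities and comes from an iteration of rapidly oscillating shears. The rate is a nonlinear effect: for the dynamics linearized at the uniform density, the worst-case error is at least $\exp(-C(MT)^2\log(MT))$.
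\end{abstract}

{\small\textbf{Keywords:} Approximate controllability, Lipschitz vector fields, Optimal probability control, Prescribed Jacobian.}

\section{Introduction}
\label{sec:intro}

A basic task in the control of large populations is to bring the agents into a prescribed distribution. Gaby and Ye \cite{GY} obtained a maximum principle, a Hamilton--Jacobi--Bellman equation and a numerical algorithm for a general class of such problems. Their theory rests on two choices. Densities are compared in $L^2$, and all control vector fields share one Lipschitz bound. We ask what performance is possible under these two choices, whichever method is used to find the control.

Let $\Omega\subset\Rbb^d$ be the state space. Let $U$ be the set of $M$-Lipschitz vector fields on $\bar\Omega$ that are tangent to $\partial\Omega$, and let $U_T$ be the set of measurable time-dependent fields with $u_t\in U$ for all $t\in[0,T]$. For an initial density $p$ and a target $q$, the tracking problem is
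\begin{subequations}
\label{eq:problem}
\begin{align}
\sup_{u\in U_T}\quad & I[u]:=-\|\rho_T-q\|_2^2,\\
\text{s.t.}\quad & \partial_t\rho_t+\nabla\cdot(\rho_tu_t)=0,\qquad \rho_0=p. \label{eq:ce}
\end{align}
\end{subequations}
This is the problem of \cite{GY} with zero running reward and a quadratic terminal reward. After a change of time, its value depends on $M$ and $T$ only through the \emph{budget} $L:=MT$. Fix $\lambda>1$, and let $P_\lambda$ be the set of measurable probability densities with values in $[1/\lambda,\lambda]$. The worst-case optimal error is
\begin{equation}
\label{eq:E}
\Ecal(L):=\sup_{p,q\in P_\lambda}\ \inf_{u\in U_T}\|\rho_T-q\|_2 .
\end{equation}

We show that if $d\ge2$ and $\Omega$ is smooth, bounded, connected and of unit volume, then
\begin{equation}
\label{eq:main}
\exp\bigl(-CLe^{2dL}\bigr)\ \le\ \Ecal(L)\ \le\ \exp\bigl(-e^{cL}\bigr)
\end{equation}
for all large $L$, where $c,C>0$ depend only on $\Omega$ and $\lambda$. Thus the least budget that guarantees accuracy $\epsilon$ is of order $\log\log(1/\epsilon)$. The lower bound is proved in Section~\ref{sec:lower} and the upper bound in Section~\ref{sec:upper}.

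There are two consequences for the framework of \cite{GY}. (i) No refinement of its optimality conditions or of its algorithm can beat the left side of \eqref{eq:main} while the controls remain in $U_T$. (ii) A doubly exponential rate is actually attained in $U_T$. In particular, the Gr\"onwall factor $e^{dMT}$ in the perturbation and stability estimates of \cite{GY} can be kept polylogarithmic in $1/\epsilon$ at accuracy $\epsilon$, and in the worst case it must grow like a power of $\log(1/\epsilon)$. The upper bound is the main contribution. It cannot be seen by linearizing at the uniform density, since the linearized system needs an exponentially larger budget for the same accuracy.

\section{Related Work}
\label{sec:related}

A priori Lipschitz bounds on the control are common in mean-field control \cite{FS}, and Bonnet and Rossi \cite{BR} give conditions under which optimal controls satisfy one automatically. Approximate controllability of the continuity equation was proved in the Wasserstein distance, with localized controls, by Duprez, Morancey and Rossi \cite{DMR}. It was proved in $L^1$, with neural vector fields, by Ruiz-Balet and Zuazua \cite{RZ}. Tsimpos, Ren, Zech and Marzouk \cite{TRZM} show that rescheduling time can reduce exponentially the Lipschitz bound needed to realize a given transport map.

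Smooth positive densities can be joined exactly by the methods of Moser \cite{Mo} and Dacorogna and Moser \cite{DM}, or by a heat flow as in Kim and Milman \cite{KM}. The heat flow costs a budget $O(\log N)$ for an $N$-Lipschitz density (Lemma~\ref{lem:heat}). Combined with smoothing of the data, it gives a singly exponential error when the data have some Sobolev regularity. It gives no rate that is uniform over $P_\lambda$.

For rough densities, steering to the uniform density is tied to the equation $\det\nabla\Phi=p$. Rivi\`ere and Ye \cite{RY} solve it with H\"older homeomorphisms, and better moduli are obtained in \cite{IV} under oscillation conditions on $p$. Burago and Kleiner \cite{BK} and McMullen \cite{McM} show that bi-Lipschitz solutions need not exist, and \cite{McM} also treats the divergence equation. Dymond and Kalu\v{z}a \cite{DK} quantify the obstruction and exclude a modulus $t(\log(1/t))^{\alpha}$ for some $\alpha>0$. Tak\'a\v{c} \cite{Ta} extends it to Lipschitz maps and weak$^*$ open sets of data. Our lower bound follows the stretching argument of these papers, with the integration by parts used in \cite{Ta}. We include a short proof because we need an explicit $L^1$ estimate. Positive Lipschitz results are known for the planar Jacobian inequality \cite{FK} and, in the Lusin sense, for singular measures \cite{DMM}. We are not aware of a published faster-than-exponential upper bound for \eqref{eq:E}.

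Several tools in our construction are borrowed. Averaging with a variable radius on a Vitali family, and truncating gradients to a neighborhood of a convex set, are modeled on M\"uller \cite{Mu}. Lipschitz truncation by maximal functions goes back at least to \cite{AF}. The Fourier estimate in Lemma~\ref{lem:shear} is in the spirit of velocity averaging \cite{GLPS}. The new step is to realize the averaging by a nearly volume-preserving motion of the agents, and to pay for all rounds of the iteration with a single compression of the state space.

\section{Limits of Lipschitz Probability Control}
\label{sec:lower}

\begin{assumption}
\label{assump}
The dimension is $d\ge2$. The set $\Omega$ is open, bounded and connected, has $C^\infty$ boundary, and satisfies $|\Omega|=1$. The number $\lambda>1$ is fixed.
\end{assumption}

This assumption is in force unless we say otherwise. The volume condition is a normalization, since dilations preserve the Lipschitz constants of vector fields. Constants $c,C>0$, including those in $O(\cdot)$ and in the thresholds meant by ``large'' and ``small'', depend only on $\Omega$ and $\lambda$. We write $J\Phi=\det\nabla\Phi$ and $\Phi_\#p=(p/J\Phi)\circ\Phi^{-1}$. Bounded functions are represented by bounded Borel functions, and inequalities involving derivatives hold almost everywhere.

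\subsection{Flow Maps and Their Length}

\begin{definition}[Length]
The \emph{length} of a time-dependent field $u$ is $\int\Lip(u_t)\,dt$. A \emph{flow map} is the map of $\bar\Omega$ generated by a field of finite length that is tangent to $\partial\Omega$. We write $\len(\Phi)$ for the infimum of the lengths of the fields generating $\Phi$.
\end{definition}

Every unit vector is normal to $\partial\Omega$ somewhere, so tangent fields satisfy $\|u_t\|_\infty\le C\Lip(u_t)$. Unbounded time intervals are therefore allowed. The solution of \eqref{eq:ce}, understood in the weak sense, is the push-forward of $p$ by the flow. We use the following elementary facts.
\begin{itemize}
\item Length is subadditive under composition and invariant under inversion. Moreover, $\Lip(\Phi^{\pm1})\le e^{\len(\Phi)}$ and $|\log J\Phi|\le d\len(\Phi)$.
\item If $\len(\Phi)<MT$, then $\Phi$ is generated by a control in $U_T$. To see this, choose a positive function $m(t)\ge\Lip(u_t)$ with integral $MT$, and take $M^{-1}\int^tm$ as the new time.
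\item If the maps $\id+tv$, $0\le t\le1$, have $K$-Lipschitz inverses, then $\id+v$ is generated by the \emph{straight-line field} $u_t=v\circ(\id+tv)^{-1}$. Its length is at most $K\Lip(v)$.
\item Push-forward by a flow map preserves $L^1$ distances, and
\begin{equation}
\label{eq:L1}
\|\Phi_\#p-1\|_1=\|p-J\Phi\|_1 .
\end{equation}
\end{itemize}

\subsection{Lower Bound on the Tracking Error}

For an even integer $m$, we define a function $f_m$ on $[0,1]^d$, which is the only cube of generation $0$. A cube of generation $k<m$ is cut into $m^d$ equal subcubes. They form layers numbered $1,\dots,m$ in the $x_2$ direction. The subcubes in the even layers are its \emph{children}, and have generation $k+1$. On the odd layers we set $f_m=1$ in the left half of the cube and $f_m=-1$ in the right half, where left and right refer to $x_1$. On the cubes of generation $m$ we set $f_m=0$. Then $f_m$ has mean zero. Put $\delta=1-1/\lambda$.

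\begin{lemma}
\label{lem:pattern}
Let $K\ge1$ and let $\Phi:[0,1]^d\to\Rbb^d$ be $K$-Lipschitz. Let either $\Ncal\Phi=J\Phi$ and $\Lambda=K^{d-1}$, or $\Ncal\Phi=\nabla\cdot\Phi$ and $\Lambda=1$. There is a constant $C_0$ such that, if $m\ge C_0K^2\Lambda^2$, then
\[
\|\Ncal\Phi-a-\delta f_m\|_1\ge c\,m^{-dm}\qquad\text{for all }a\in\Rbb .
\]
\end{lemma}

\begin{proof}
Let $H$ be the left half of $[0,1]^d$, let $\psi=\dist(\cdot,H^c)$, and let $c_1=\int\psi$. Suppose that the norm in the statement is at most $\frac12\delta c_1m^{-dm}$. For a cube $S$, let $v_S$ be the mean of $\partial_1\Phi$ over $S$. We show that every cube $S$ of generation $k<m$ has a child $S'$ with
\begin{equation}
\label{eq:gain}
|v_{S'}|^2\ge|v_S|^2+c\Lambda^{-2}.
\end{equation}
After $m$ generations this contradicts $|\partial_1\Phi|\le K$, provided that $C_0$ is large.

Rescale the domain and the range by the same factor so that $S=[0,1]^d$. The $L^1$ error on $S$ is then at most $\frac12\delta c_1$. For $x\in H$, the difference $f_m(x)-f_m(x+e_1/2)$ equals $2$ on the odd layers. It vanishes on the even layers, because all children carry the same pattern. By reflection in $x_2$, the odd layers carry half of $\int\psi$. Hence
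\[
\int_H\psi(x)\bigl(\Ncal\Phi(x)-\Ncal\Phi(x+e_1/2)\bigr)\,dx\ge\tfrac12\delta c_1 .
\]
Put $D(x)=\Phi(x+e_1/2)-\Phi(x)$. For $v\in\Rbb^d$ and $0\le t\le 1$, the map $\Phi_t=\Phi+t(D-v)$ is $K$-Lipschitz on $H$. The Piola identity gives
\[
\frac{d}{dt}\int_H\psi\,J\Phi_t\,dx=-\int_H\bigl((\operatorname{cof}\nabla\Phi_t)\nabla\psi\bigr)\cdot(D-v)\,dx .
\]
The same formula holds for the divergence, with the identity matrix in place of the cofactor matrix. In both cases,
\begin{equation}
\label{eq:Dlower}
\int_H|D-v|\,dx\ge c/\Lambda\qquad\text{for all }v\in\Rbb^d .
\end{equation}

Let $\bar v$ and $\varsigma^2$ be the mean and the variance of $v_{S'}$ over the children of $S$. Since $\int_0^1\partial_1\Phi\,dx_1$ is $2K$-Lipschitz in $x_2$, we have $|\bar v-v_S|\le CK/m$. If $S'\subset H$ is a child, the mean of $D$ over its left face is $m^{-1}\sum_{i=0}^{m/2-1}v_{S'+ie_1/m}$. This differs from $\bar v/2$ by at most the mean of $|v_{S''}-\bar v|$ over the $m$ children $S''$ in the same $x_1$-row. On the union of $S'$ and its neighbor in the preceding odd layer, $D$ oscillates by at most $CK/m$. These unions cover $H$, so
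\[
\int_H|D-\bar v/2|\,dx\le\varsigma+CK/m .
\]
With \eqref{eq:Dlower} and $C_0$ large, this gives $\varsigma\ge c/\Lambda$. The mean of $|v_{S'}|^2$ over the children is therefore
\[
|\bar v|^2+\varsigma^2\ge|v_S|^2-CK^2/m+c\Lambda^{-2},
\]
and \eqref{eq:gain} follows.
\end{proof}

The linearization of \eqref{eq:ce} at $\rho\equiv1$, $u\equiv0$ is
\begin{equation}
\label{eq:linear}
\partial_t\zeta_t+\nabla\cdot u_t=0,\qquad \zeta_0=p-1 .
\end{equation}
One density provides a lower bound for both systems.

\begin{theorem}[Lower bound]
\label{thm:lower}
Under Assumption~\ref{assump}, there is $p\in P_\lambda$ with the following property. Whenever $L=MT\ge2$ and $u\in U_T$, the solutions of \eqref{eq:ce} and \eqref{eq:linear} satisfy
\[
\|\rho_T-1\|_2\ge\exp\bigl(-CLe^{2dL}\bigr),\qquad
\|\zeta_T\|_2\ge\exp\bigl(-CL^2\log L\bigr).
\]
\end{theorem}

\begin{proof}
Choose disjoint cubes in $\Omega$ of side $c/m$, for $m=2,4,8,\dots$. On the cube with index $m$, let $p$ be the rescaled copy of $1+\delta f_m$. Let $p=1$ elsewhere. Then $p\in P_\lambda$.

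The flow map $\Phi$ of $u$ is $e^L$-Lipschitz. Let $m\ge2$ be the least power of two with $m\ge C_0e^{2dL}$. By \eqref{eq:L1} and Lemma~\ref{lem:pattern},
\[
\|\rho_T-1\|_2\ge\|p-J\Phi\|_1\ge c\,m^{-d(m+1)},
\]
which proves the first bound. For the second, $\zeta_T=p-1-\nabla\cdot\int_0^Tu_t\,dt$, and the integral is $L$-Lipschitz. We apply the divergence case of the lemma with $m$ comparable to $L^2$.
\end{proof}

\section{Construction of Controls with Doubly Exponential Accuracy}
\label{sec:upper}

We now show that the form of the first bound in Theorem~\ref{thm:lower} is correct. Section~\ref{subsec:description} describes the construction, Section~\ref{subsec:iteration} analyzes its main iteration, and Section~\ref{subsec:fields} turns the result into admissible controls.

\subsection{Description of the Construction}
\label{subsec:description}

Write $x=(y,s)\in\Rbb^{d-1}\times\Rbb$, and call $y$ horizontal and $s$ vertical. Let $Q=[-1,1]^d$. By \eqref{eq:L1}, our task is to find a flow map of length $O(\log n)$ whose Jacobian is within $O(2^{-n})$ of $p$ in $L^1$.

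The vertical map $\id+\theta e_d$ has Jacobian $1+\partial_s\theta$. A positive Jacobian $1+f$ is therefore cheap to produce if $fe_d$ is uniformly close to a gradient $\nabla\theta$. A general $f$ does not have this property, so we first rearrange it by maps of the following kind.

\begin{definition}[Shear]
Let $\mu\le1/2$. A \emph{shear of type $(\mu,S)$} is a map $\gamma(y,s)=(y+h(y,s),s)$, where $h:\Rbb^d\to\Rbb^{d-1}$ is $\mu$-Lipschitz in $y$ and $S$-Lipschitz in $s$. It is \emph{supported in} $E$ if $h=0$ outside $E$.
\end{definition}

A shear is a bi-Lipschitz homeomorphism with $J\gamma=1+O(\mu)$. Its type is unchanged by translations and dilations of $\Rbb^d$. Shears of one type supported in disjoint cubes combine into a shear of that type. If $k\mu\le1/4$, a composition of $k$ shears of type $(\mu,S)$ has type $(2k\mu,2kS)$. Indeed, its two constants are at most $(1+\mu)^k-1$ and $S\sum_{j<k}(1+\mu)^j$.

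Each round of our iteration applies a shear of type $(Cn^{-5},n^C)$ and removes a fixed fraction of the defect in $fe_d\approx\nabla\theta$. After $O(n)$ rounds the defect is exponentially small, apart from a term of small amplitude. The rounds are not run one after another. Their composition is again a shear with $S\le n^C$, and we generate it with length $O(\log n)$ by conjugating with a horizontal compression. A Newton-type iteration then removes the term of small amplitude, and a heat flow removes the remaining Lipschitz factor.

\subsection{Convergence Analysis of the Shear Iteration}
\label{subsec:iteration}

We measure weak smallness by
\[
\|g\|_*=\sup\Bigl\{\Bigl|\int g\psi\,dx\Bigr| : \|\psi\|_\infty\le1,\ \Lip(\psi)\le1\Bigr\}.
\]
The first lemma turns a weakly small function into an approximate gradient, however many scales it contains.

\begin{lemma}
\label{lem:shear}
Let $\epsilon>0$ be small. Suppose that $g$ vanishes outside $Q$, that $|g|\le2\lambda^2$, and that $\|g\|_*\le\epsilon^{2d+7}$. Then there are a shear $\gamma$ of type $(\epsilon,2\epsilon^{-2})$ supported in $Q$, and $\theta\in H^1(\Rbb^d)$ vanishing outside $Q$, such that
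\[
\|\gamma-\id\|_\infty\le\epsilon^2,\qquad \|(g\circ\gamma)e_d-\nabla\theta\|_2^2\le C\epsilon .
\]
\end{lemma}

\begin{proof}
Put $N=\epsilon^{-4}$ and $z(s)=\dist(Ns,\Zbb)$. Let $\xi$ be uniformly distributed in the unit ball of $\Rbb^{d-1}$, so that $|\Ebb e^{ik\cdot\xi}|\le\min\{1,C/|k|\}$. Define
\[
h_0(s)=\epsilon^2z(s)\,\xi,\qquad g_\xi(y,s)=g(y+h_0(s),s).
\]
Then $\Lip(h_0)\le\epsilon^{-2}$. Let $(k,\tau)$ be the frequency dual to $(y,s)$. By Plancherel's theorem, the squared $L^2$ distance from $g_\xi e_d$ to the gradient fields is
\begin{equation}
\label{eq:fourier}
\iint\frac{|k|^2}{|k|^2+\tau^2}\,|\widehat{g_\xi}(k,\tau)|^2\,d\tau\,dk .
\end{equation}

Consider first $|k|\le N$. Where $|\tau|\ge N/\epsilon$, the multiplier is at most $\epsilon^2$. The rest of this region has volume at most $C\epsilon^{-4d-1}$. There, $\widehat{g_\xi}(k,\tau)$ is a constant times the integral of $g$ against $e^{-i(k\cdot(y-h_0(s))+\tau s)}$, which is $C\epsilon^{-6}$-Lipschitz. Hence $|\widehat{g_\xi}|\le C\epsilon^{2d+1}$. Altogether the region $|k|\le N$ contributes at most $C\epsilon$ to \eqref{eq:fourier}.

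Now fix $k$ with $\kappa=|k|>N$, and let $\tilde g(k,s)$ be the Fourier transform of $g$ in $y$. The inner integral in \eqref{eq:fourier} equals
\[
\iint K(s-t)\,e^{i\epsilon^2(z(s)-z(t))k\cdot\xi}\,\tilde g(k,s)\overline{\tilde g(k,t)}\,ds\,dt,
\qquad K(t)=\frac{\kappa}{2}e^{-\kappa|t|}.
\]
Put $\beta=1/(\epsilon^3\kappa)$. If $|z(s)-z(t)|>\beta$, the expectation of the exponential has modulus at most $C\epsilon$. For fixed $s$, the other values of $t$ lie within $\beta/N$ of $\pm s+\Zbb/N$. Since $\sum_{j\in\Zbb}K(t+j/N)\le\kappa+N\le2\kappa$, they have mass at most $8\beta\kappa/N=8\epsilon$ under $K(s-t)\,dt$. By Schur's test, the expectation of the double integral is at most $C\epsilon\int|\tilde g(k,s)|^2\,ds$. After integrating in $k$, we can fix $\xi$ so that \eqref{eq:fourier} is at most $C\epsilon$.

Let $\gamma$ be the shear with $h(x)=\min\{1,\dist(x,Q^c)/\epsilon\}\,h_0(s)$. It has the stated type and displacement, and $g\circ\gamma=g_\xi$ outside a set of measure $C\epsilon$. So there is $\theta_0\in H^1_{\rm loc}$ with $\|(g\circ\gamma)e_d-\nabla\theta_0\|_2^2\le C\epsilon$. In particular, $\int_{2Q\setminus Q}|\nabla\theta_0|^2\le C\epsilon$. The shell $2Q\setminus Q$ is connected because $d\ge2$. By the Poincar\'e inequality and Sobolev extension, there is $\theta_1\in H^1(2Q)$ that equals $\theta_0$ on the shell and satisfies $\int_{2Q}|\nabla\theta_1|^2\le C\epsilon$. Take $\theta=\theta_0-\theta_1$, extended by zero.
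\end{proof}

The next lemma is the main step. It removes the defect from the middle of a cube, at a small additive cost in the uniform error.

\begin{lemma}
\label{lem:cube}
Let $\mu>0$ be small and $\sigma=\mu^{d+2}$. Suppose that $|f|\le\lambda^2$, $\theta\in W^{1,1}(\Rbb^d)$, and
\[
|fe_d-\nabla\theta|\le\eta+b,
\]
where $\eta\in[0,1]$ is a constant and $b\ge0$ is a function with $\int_Qb\le\sigma$. Then there are a shear $\gamma$ of type $(C\mu,\mu^{-C})$ supported in $Q$, and functions $\theta'\in W^{1,1}(\Rbb^d)$ and $b'\ge0$ equal to $\theta$ and $b$ outside $Q$, such that
\[
|(f\circ\gamma)e_d-\nabla\theta'|\le\eta+C\mu+b',\qquad
\int_Qb'\le\int_{Q\setminus\frac12Q}b+C\mu\sigma .
\]
\end{lemma}

\begin{proof}
Let $r(x)=\mu\dist(x,Q^c)$, and fix a smooth probability density $\phi$ supported in the unit ball of $\Rbb^{d-1}$. Define a horizontal average and a full average by
\begin{align*}
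Ag(x)&=\int g\bigl(y+r(x)\xi,\ s\bigr)\,\phi(\xi)\,d\xi,\\
Bg(x)&=\int\!\!\int_0^1 g\bigl(y+r(x)\xi,\ s+\mu r(x)t\bigr)\,\phi(\xi)\,dt\,d\xi .
\end{align*}
Both are averages of compositions with maps $x\mapsto x+r(x)v$, $|v|\le2$. These maps are bi-Lipschitz, have Jacobian $1+O(\mu)$, and fix every point outside $Q$. We treat $Bf$, $Af$ and $f\circ\gamma$ in turn.

\emph{Step 1: the full average.} The chain rule gives $|\nabla B\theta-B\nabla\theta|\le2\mu B|\nabla\theta|$. Since $|\nabla\theta|\le C+b$, we obtain
\[
|(Bf)e_d-\nabla B\theta|\le\eta+C\mu+(1+2\mu)Bb .
\]
The function $B(b\mathbf 1_{\frac12Q})$ vanishes unless $r(x)\ge\mu/4$. Where $r(x)\ge\mu/4$, the averaging kernel is at most $C\mu^{-1}r(x)^{-d}\le C\mu^{-d-1}$. Thus $B(b\mathbf 1_{\frac12Q})\le C\mu$. With $b_1=(1+2\mu)B(b\mathbf 1_{(\frac12Q)^c})$, we have on $Q$
\begin{equation}
\label{eq:step1}
|(Bf)e_d-\nabla B\theta|\le\eta+C\mu+b_1,\qquad
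\int_Qb_1\le\int_{Q\setminus\frac12Q}b+C\mu\sigma .
\end{equation}

\emph{Step 2: the horizontal average.} Let $\theta_1(x)=Y(x,r(x))$, where
\[
Y(x,l)=-\mu l\int\!\!\int_0^1f(y+l\xi,\ s+\mu lt)\,\phi(\xi)(1-t)\,dt\,d\xi .
\]
Suppose first that $f$ is smooth. Integration by parts in $t$ gives $(\partial_sY)(x,r(x))=Af(x)-Bf(x)$. Integration by parts in $\xi$ gives $|\nabla_yY|\le C\mu$. The operator $l\partial_l$ acts on $f(y+l\xi,s+\mu lt)$ as $\xi\cdot\nabla_\xi+t\partial_t$. Integrating by parts once more, with no boundary terms because $t(1-t)$ vanishes at $0$ and $1$, we get $|\partial_lY|\le C\mu$. Therefore
\begin{equation}
\label{eq:step2}
|(Af-Bf)e_d-\nabla\theta_1|\le C\mu .
\end{equation}
The constant uses only the bound on $|f|$. Moreover $Af$, $Bf$ and $\theta_1$ depend continuously on $f$ in $L^1_{\rm loc}$. By mollification, \eqref{eq:step2} holds for measurable $f$ as well. The function $\theta_1$ is Lipschitz and vanishes outside $Q$.

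\emph{Step 3: replacing the average by a shear.} Put $\epsilon=(\mu\sigma)^2$, and let $W$ be a large integer. Divide $[-1,1]$ into intervals $I$ of length $W^{-3}$, and draw independent vectors $\xi_I$ with density $\phi$. Let $\gamma_1$ be the shear with
\[
h(y,s)=r(y,s)\,\min\{1,W^4\dist(s,I^c)\}\,\xi_I\qquad(s\in I).
\]
It is supported in $Q$ and has type $(\mu,CW^4)$. Set $g=f\circ\gamma_1-Af$, which vanishes outside $Q$.

Outside a set of measure $C/W$, the function $g$ agrees with
\[
g_0(x)=f(y+r(x)\xi_I,s)-Af(x)\qquad(s\in I).
\]
Divide $Q$ into cells of side $1/W$. The mean of $g_0$ over a cell is an average of $W^2$ independent, bounded, centered random variables, so its expected modulus is at most $C/W$. A $1$-Lipschitz function oscillates by at most $C/W$ on a cell. It follows that $\Ebb\|g\|_*\le C/W$. We can therefore fix $W\le\mu^{-C}$ and the vectors $\xi_I$ so that $\|g\|_*\le\epsilon^{2d+7}$.

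Let $\gamma_2$ and $\theta_2$ be given by Lemma~\ref{lem:shear} for this $g$, and put $\gamma=\gamma_1\circ\gamma_2$. This shear has the required type, and
\[
f\circ\gamma=g\circ\gamma_2+(Af)\circ\gamma_2 .
\]
Differentiating the kernel of $A$ gives $|\nabla_yAf|\le C/r$ in the interior of $Q$. The shear $\gamma_2$ moves points horizontally by at most $\epsilon^2$. Hence $|(Af)\circ\gamma_2-Af|\le C\epsilon^{3/2}/\mu\le C\sqrt\epsilon$ wherever $\dist(x,Q^c)\ge\sqrt\epsilon$. The rest of $Q$ has measure at most $C\sqrt\epsilon$. Consequently
\begin{equation}
\label{eq:step3}
b_2:=|(f\circ\gamma-Af)e_d-\nabla\theta_2|\quad\text{satisfies}\quad\int_Qb_2\le C\sqrt\epsilon=C\mu\sigma .
\end{equation}
Take $\theta'=B\theta+\theta_1+\theta_2$, and $b'=b_1+b_2$ on $Q$. Adding \eqref{eq:step1}, \eqref{eq:step2} and \eqref{eq:step3} completes the proof.
\end{proof}

We now apply Lemma~\ref{lem:cube} at the positions and scales where the defect is located.

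\begin{proposition}
\label{prop:iteration}
Let $n$ be a large integer. Suppose that $f$ vanishes outside $Q$, that $|f|\le\lambda^2$, and that
\begin{equation}
\label{eq:weak}
\|f\|_*\le n^{-5(2d+6)(2d+7)} .
\end{equation}
Then there are a shear $\Gamma$ of type $(Cn^{-4},n^C)$ and functions $\theta\in W^{1,1}(\Rbb^d)$ and $b\ge0$, all supported in $2Q$, such that
\[
|(f\circ\Gamma)e_d-\nabla\theta|\le Cn^{-4}+b,\qquad \|b\|_1\le e^{-2n}.
\]
\end{proposition}

\begin{proof}
Let $\mu=n^{-5}$ and $\sigma=\mu^{d+2}$. We maintain an inequality
\[
|(f\circ\Gamma)e_d-\nabla\theta|\le\eta+b .
\]
Lemma~\ref{lem:shear} with $\epsilon=(\mu\sigma)^2$ provides initial data supported in $Q$, with $\eta=0$ and $\|b\|_1\le C\mu\sigma$.

One round proceeds as follows. Replace $b$ by $b\mathbf 1_{\{b>\mu\}}$ and $\eta$ by $\eta+\mu$. If $b$ now vanishes, we stop. For each Lebesgue point $x$ of $b$ with $b(x)>0$, let $t_x$ be the largest $t>0$ such that $\int_{x+tQ}b\ge\sigma t^d$. This number exists because $b(x)>\mu>\sigma$, and
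\begin{equation}
\label{eq:radius}
t_x\le(\|b\|_1/\sigma)^{1/d}.
\end{equation}
Let $Q_x=x+2t_xQ$. For the concentric dilates of this cube, maximality gives
\[
\int_{\frac12Q_x}b=\sigma t_x^d,\qquad \int_{Q_x}b\le\sigma(2t_x)^d,\qquad \int_{5Q_x}b\le\sigma(10t_x)^d .
\]
By the Vitali covering lemma, there is a finite disjoint family of these cubes with $\sum\sigma t_x^d\ge\frac12 10^{-d}\|b\|_1$. On each of them, apply the rescaled Lemma~\ref{lem:cube} to $f\circ\Gamma$. The integral of $b$ over $Q_x$ decreases by at least $(1-C\mu)\sigma t_x^d\ge\frac12\sigma t_x^d$. Let $\gamma$ be the combined shear, and replace $\Gamma$ by $\Gamma\circ\gamma$.

Thus a round increases $\eta$ by at most $C\mu$ and multiplies $\|b\|_1$ by at most $1-\frac1410^{-d}$. After at most $Cn$ rounds, $\|b\|_1\le e^{-2n}$. Throughout, $\eta\le Cn\mu\le1$, so the lemma remains applicable. The composition rule for shears gives the type of $\Gamma$. Finally, every selected cube is centered in the current set $\{b>0\}$. By \eqref{eq:radius}, the largest side lengths in the successive rounds have sum at most $C\mu^{1/d}$. All supports therefore stay in $2Q$.
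\end{proof}

\subsection{From Shears to Control Vector Fields}
\label{subsec:fields}

Let $\Mcal$ be the Hardy--Littlewood maximal operator. We use three classical facts \cite{St,AF}.
\begin{itemize}
\item $\Mcal$ is of weak type $(1,1)$, and it is bounded on $L^k$ uniformly for $k\ge2$.
\item Let $\theta\in W^{1,1}_{\rm loc}$, and let $\theta_t(x)$ be its mean over the ball of radius $t$ about $x$. At Lebesgue points, $|\theta(x)-\theta_t(x)|\le Ct\,\Mcal|\nabla\theta|(x)$ and
$|\theta(x)-\theta(x')|\le C|x-x'|\bigl(\Mcal|\nabla\theta|(x)+\Mcal|\nabla\theta|(x')\bigr)$.
\item The Newtonian potential satisfies $\|\nabla^2\Delta^{-1}g\|_k\le Ck\|g\|_k$ for $2\le k<\infty$.
\end{itemize}

\begin{proposition}
\label{prop:jacobian}
Let $n$ be a large integer, and let $g:\Omega\to\Rbb$ be measurable with $|g|\le a$. In each of the following cases there are a flow map $\Psi$ and a Lipschitz function $w$ such that
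\[
|g-\log J\Psi-w|\le a'\quad\text{outside a set of measure at most }Ce^{-n},
\]
with the stated bounds.
\begin{enumerate}
\item[(i)] If $a=\log\lambda$, then $a'=Cn^{-4}$ and
\[
\len(\Psi)\le C\log n,\qquad \|\log J\Psi\|_\infty+\|w\|_\infty\le C,\qquad \Lip(w)\le n^C .
\]
\item[(ii)] If $a\le n^{-3}$, then $a'=C(na)^2$ and $\len(\Psi)+\|w\|_\infty+\Lip(w)\le Cna$.
\end{enumerate}
\end{proposition}

\begin{proof}
We first prove a model statement on $\Rbb^d$, for $g$ vanishing outside $\frac12Q$. In addition to the bounds above, we require that $w$ and the generating fields vanish outside $3Q$, that the fields are tangent to $\{s=0\}$, and that $\|\Psi-\id\|_\infty\le Cn^{-c}$. Fix a smooth cutoff $\omega$ that equals $1$ on $2Q$ and vanishes outside $3Q$.

\emph{Step 1: preparation for (i).} Take a grid of small mesh $t$. On each cell, let $\tilde w$ be the logarithm of the mean of $e^g$. Let
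\[
w_0=\tilde w\,\min\{1,\ t^{-2}\dist(\cdot,\text{cell boundaries})\},\qquad f=e^{g-w_0}-1 .
\]
The function $e^{g-\tilde w}-1$ has mean zero on every cell, and it differs from $f$ on a set of measure at most $Ct$. Hence $\|f\|_*\le Ct$. Choose $t=n^{-C}$ so that \eqref{eq:weak} holds. Then $\Lip(w_0)\le n^C$, the function $f$ vanishes outside $Q$, and $1+f\in[\lambda^{-2},\lambda^2]$. Let $\Gamma$, $\theta$ and $b$ be given by Proposition~\ref{prop:iteration}.

\emph{Step 2: truncation.} Let $\Sigma$ be the segment $[\lambda^{-2}-1,\lambda^2-1]e_d$. Let $\Sigma'$ be its closed neighborhood of radius $\lambda^{-2}/4$, and put $H(z)=\max_{v\in\Sigma'}v\cdot z$. Let $\alpha,\kappa\in(0,1)$ be constants to be chosen, and let $X$ be the set of Lebesgue points of $\theta$ at which $\Mcal b\le\kappa$.

Take distinct $x,x'\in X$ and put $l=\alpha|x-x'|$. At both points, $|\theta-\theta_l|\le Cl$. On the segment joining them, convexity of $\Sigma$ gives $\dist(\nabla\theta_l,\Sigma)\le Cn^{-4}+C\kappa\alpha^{-d}$. We choose $\alpha$ small, then $\kappa$ small, and take $n$ large. This yields
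\[
\theta(x)-\theta(x')\le H(x-x')\qquad(x,x'\in X).
\]
The function $\theta^*(x)=\inf_{x'\in X}\{\theta(x')+H(x-x')\}$ therefore equals $\theta$ on $X$ and satisfies the same inequality on all of $\Rbb^d$. So $\theta^*$ is Lipschitz, $\nabla\theta^*\in\Sigma'$, and $\nabla\theta^*=\nabla\theta$ almost everywhere on $X$.

We have $|X^c|\le Ce^{-2n}$. Also $X$ contains the complement of $3Q$, so $\theta^*$ vanishes there. Since $\{b>n^{-4}\}$ has measure at most $n^4e^{-2n}$,
\begin{equation}
\label{eq:trunc}
|(f\circ\Gamma)e_d-\nabla\theta^*|\le Cn^{-4}\quad\text{outside a set of measure }e^{-n}.
\end{equation}
In particular $\|\partial_{y_1}\theta^*\|_1\le Cn^{-4}$, and integration in $y_1$ gives $\|\theta^*\|_1\le Cn^{-4}$. As $\theta^*$ is $C$-Lipschitz, $\|\theta^*\|_\infty\le Cn^{-4/(d+1)}$.

\emph{Step 3: the map in (i).} Let $\chi(s)$ be smooth, equal to $1$ on $[-2,2]$ and to $0$ outside $[-3,3]$. Put
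\[
\vartheta(y,s)=\theta^*(y,s)-\chi(s)\theta^*(y,0),\qquad
\Theta=\id+\vartheta e_d,\qquad \Psi=\Theta\circ\Gamma^{-1}.
\]
Then $J\Theta=1+\partial_s\theta^*+w_1$, where $w_1=-\chi'(s)\theta^*(y,0)$. The function $w_1$ is $C$-Lipschitz, is $O(n^{-c})$, and vanishes on $2Q$. Hence $\frac12\lambda^{-2}\le J\Theta\le2\lambda^2$. The maps $\id+t\vartheta e_d$, $0\le t\le1$, are thus increasing on vertical lines and uniformly bi-Lipschitz. The straight-line field of $\Theta$ has length at most $C$, and it vanishes on $\{s=0\}$.

Write $\Gamma=\id+(h,0)$, and let $S=n^C$ bound the Lipschitz constant of $h$ in $s$. Let $Z$ be the flow of $-\omega(x)(y,0)$ for time $\log S$. Then $Z(y,s)=(y/S,s)$ on $2Q$. Since $\Gamma$ is supported in $2Q$,
\[
Z\circ\Gamma\circ Z^{-1}(y,s)=\bigl(y+S^{-1}h(Sy,s),\ s\bigr)\qquad\text{on }\Rbb^d .
\]
This is a shear of type $(1/2,1)$, so its straight-line field has length at most $C$. Therefore $\Gamma$ is generated by horizontal fields supported in $3Q$, of total length at most $C\log n$. The length bound for $\Psi$ follows. Moreover $\|h\|_\infty\le Cn^{-4}$, so $\|\Psi-\id\|_\infty\le Cn^{-c}$.

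We have $J\Psi=(J\Theta/J\Gamma)\circ\Gamma^{-1}$ and $J\Gamma=1+O(n^{-4})$. Thus $|\log J\Psi|\le C$. Since $w_1$ vanishes on $2Q$, we have $fw_1=0$ and $w_1\circ\Gamma^{-1}=w_1$. Now \eqref{eq:trunc} gives
\[
J\Psi=e^{g-w_0}(1+w_1)\bigl(1+O(n^{-4})\bigr)
\]
outside a set of measure $Ce^{-n}$. The model statement for (i) holds with $w=w_0-\log(1+w_1)$.

\emph{Step 4: the map in (ii).} Let $v=\nabla\Delta^{-1}g$. Then $\nabla\cdot v=g$, $\|v\|_\infty\le Ca$, and $\|\Mcal|\nabla v|\|_{L^n}\le C_1na$ for a constant $C_1$. By Chebyshev's inequality, $\Mcal|\nabla v|\le eC_1na$ outside a set of measure $e^{-n}$. Off this set and a null set, $v$ is $Cna$-Lipschitz. Extend this restriction componentwise to a field $v^*$ with $\Lip(v^*)\le Cna$ and $\|v^*\|_\infty\le Ca$. Put
\[
\tilde v(y,s)=v^*(y,s)-v_d^*(y,0)e_d,\qquad \Psi=\id+\omega\tilde v,\qquad w=-\nabla\omega\cdot\tilde v .
\]
Then $\nabla\cdot(\omega\tilde v)=g-w$ off the exceptional set. Since $\Lip(\omega\tilde v)\le Cna$ is small, $\log J\Psi=\nabla\cdot(\omega\tilde v)+O((na)^2)$. The straight-line field is tangent to $\{s=0\}$ and has length at most $Cna$. This proves the model statement for (ii).

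\emph{Step 5: passage to $\Omega$.} Fix finitely many smooth embeddings $F_i:4Q\to\Rbb^d$ such that the sets $F_i(\frac14Q)$ cover $\bar\Omega$, and such that each $F_i^{-1}(\Omega)$ is either $4Q$ or $4Q\cap\{s>0\}$. A model field is carried by $F_i$ to a field tangent to $\partial\Omega$, and its Lipschitz constant grows by at most a constant factor. With $j_i=\log|JF_i|$, we have
\[
\bigl(\log J(F_i\circ\Psi\circ F_i^{-1})\bigr)\circ F_i=\log J\Psi+(j_i\circ\Psi-j_i).
\]
The last term vanishes outside $3Q$ and obeys the bounds required of $w$ in both cases, so we absorb it into $w$. This proves the proposition, with displacement $O(n^{-c})$, when $g$ vanishes outside one set $F_i(\frac12Q)$. In a boundary chart, $g\circ F_i$ is extended by zero.

In general, split $g=\sum_ig_i$, where $|g_i|\le a$ and $g_i$ vanishes outside $F_i(\frac14Q)$. Suppose that $(\Psi,w)$ has been built for $g_1+\dots+g_{i-1}$. As $\Psi$ moves points by $O(n^{-c})$, the function $g_i\circ\Psi^{-1}$ vanishes outside $F_i(\frac12Q)$. Let $(\Psi',w')$ be the pair built for this function, and make the replacement
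\begin{equation}
\label{eq:compose}
(\Psi,w)\ \longleftarrow\ (\Psi'\circ\Psi,\ w+w'\circ\Psi).
\end{equation}
Since $\log J(\Psi'\circ\Psi)=\log J\Psi+(\log J\Psi')\circ\Psi$, the errors add. The new exceptional set is pulled back by $\Psi$, which changes its measure by a bounded factor. Also $\Lip(w'\circ\Psi)\le e^{\len(\Psi)}\Lip(w')$. The number of charts is fixed, so all bounds keep their form.
\end{proof}

The Lipschitz factor $e^w$ is removed by the heat-flow transport of \cite{KM}. We need the Gaussian bounds for the Neumann heat kernel $K_t$ of a smooth bounded domain \cite{EI}:
\begin{equation}
\label{eq:gauss}
|\nabla_x^jK_t(x,x')|\le Ct^{-(d+j)/2}e^{-c|x-x'|^2/t},\qquad 0<t\le1,\quad j=0,1,2 .
\end{equation}

\begin{lemma}
\label{lem:heat}
Let $\rho\in P_\Lambda$ be $N$-Lipschitz, with $N\ge2$. Then there is a flow map $\Xi$ with $J\Xi=\rho$ and $\len(\Xi)\le C\log N$, where $C$ depends only on $\Omega$ and $\Lambda$.
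\end{lemma}

\begin{proof}
Let $\rho_t$ solve the Neumann heat equation with initial value $\rho$. Then $\rho_t\in P_\Lambda$, and $\rho_t$ solves the continuity equation with the tangent field $u_t=-\nabla\rho_t/\rho_t$. Applying \eqref{eq:gauss} to $\rho-\rho(x)$ gives
\[
\|\nabla^j\rho_t\|_\infty\le Ct^{-j/2}\min\{1,N\sqrt t\},\qquad 0<t\le1,\quad j=1,2 .
\]
For $t\ge1$, these norms are at most $C\|\rho_{t-1}-1\|_2\le Ce^{-ct}$ by the spectral gap. On a smooth bounded connected domain, $\Lip(u_t)\le C\|\nabla u_t\|_\infty$. Hence
\[
\int_0^\infty\Lip(u_t)\,dt\le C\int_0^1\min\{1,N\sqrt t\}\,\frac{dt}{t}+C\le C\log N .
\]
Since $\rho_t\to1$, the flow map $\Xi$ of $u$ satisfies $\Xi_\#\rho=1$, that is, $J\Xi=\rho$.
\end{proof}

We can now prove the main result.

\begin{theorem}[Doubly exponential tracking]
\label{thm:upper}
Under Assumption~\ref{assump}, there are $c,L_0>0$, depending only on $\Omega$ and $\lambda$, with the following property. If $L=MT\ge L_0$, then for all $p,q\in P_\lambda$ there is $u\in U_T$ such that
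\[
\|\rho_T-q\|_2\le\exp(-e^{cL}).
\]
Together with Theorem~\ref{thm:lower}, this proves \eqref{eq:main}.
\end{theorem}

\begin{proof}
Let $n$ be a large integer. Proposition~\ref{prop:jacobian}(i), applied to $\log p$, gives a pair $(\Psi,w)$ such that
\begin{equation}
\label{eq:newton}
|\log p-\log J\Psi-w|\le a\quad\text{outside a set }E,
\end{equation}
with $a=n^{-3}$ and $|E|\le Ce^{-n}$.

Given \eqref{eq:newton} with $a\le n^{-3}$, let $g=(\log p-\log J\Psi-w)\mathbf 1_{E^c}$. Apply Proposition~\ref{prop:jacobian}(ii) to $g\circ\Psi^{-1}$, and update the pair by \eqref{eq:compose}. Since $C(na)^2\le a/2$, we obtain \eqref{eq:newton} with $a/2$ and a larger set $E$. We do this $n$ times. The added lengths and the sup norms of the added functions sum to at most $Cn^{-2}$. So at every stage
\[
\len(\Psi)\le C\log n,\qquad \|\log J\Psi\|_\infty+\|w\|_\infty\le C,\qquad \Lip(w)\le n^C,
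\]
with constants independent of the stage. Each step adds at most $Ce^{-n}$ to $|E|$. At the end, $a\le2^{-n}$ and $|E|\le Cne^{-n}$. Therefore
\[
\|\Psi_\#p-e^{w}\circ\Psi^{-1}\|_1\le C2^{-n}.
\]
Let $\rho$ be $e^w\circ\Psi^{-1}$ divided by its integral, which is $1+O(2^{-n})$. Then $\rho$ is $n^C$-Lipschitz and lies between two positive constants. Let $\Xi$ be given by Lemma~\ref{lem:heat}, and put $\Phi_p=\Xi\circ\Psi$. We obtain
\begin{equation}
\label{eq:flat}
\len(\Phi_p)\le C\log n,\qquad |\log J\Phi_p|\le C,\qquad \|(\Phi_p)_\#p-1\|_1\le C2^{-n}.
\end{equation}

Construct $\Phi_q$ in the same way, and let $\Phi=\Phi_q^{-1}\circ\Phi_p$. Then
\[
\|\Phi_\#p-q\|_1=\|(\Phi_p)_\#p-(\Phi_q)_\#q\|_1\le C2^{-n}.
\]
Both $\Phi_\#p$ and $q$ are bounded by $C$, so $\|\Phi_\#p-q\|_2^2\le C2^{-n}$. Also $\len(\Phi)\le C_2\log n$ for a constant $C_2$. With $n=\lfloor e^{L/(2C_2)}\rfloor$, we have $\len(\Phi)<L$. Hence $\Phi$ is generated by a control in $U_T$, and the claim follows.
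\end{proof}

By \eqref{eq:L1} and \eqref{eq:flat}, for all large $K$ every $p\in P_\lambda$ is within $\exp(-K^c)$ in $L^1$ of the Jacobian of a $K$-bi-Lipschitz flow map. Lemma~\ref{lem:pattern} shows that this is optimal up to the exponent $c$. We also note that $\Ecal(L)$ is unchanged if $p$ and $q$ are required to be smooth. Indeed, smooth densities are $L^2$-dense in $P_\lambda$, and the optimal error is $e^{dL/2}$-Lipschitz in each of $p$ and $q$.

\begin{example}
The rate in \eqref{eq:main} requires both $d\ge2$ and a positive lower bound on the densities.

If $\Omega=(0,1)$, the increasing map carrying $p$ to $q$ has derivative in $[\lambda^{-2},\lambda^2]$. Its straight-line field is $\lambda^2$-Lipschitz, so $\Ecal(L)=0$ for $L>\lambda^2$.

In any dimension, let $q=1$ and let $p$ vanish on a set $E$ of positive measure. Then $\rho_T$ vanishes on the image of $E$, which has measure at least $e^{-dL}|E|$. Hence $\|\rho_T-q\|_2^2\ge e^{-dL}|E|$ for every $u\in U_T$.
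\end{example}

\section{Conclusion}
\label{sec:conclusion}

For densities between two positive constants on a smooth bounded connected domain of dimension at least two, the control class of \cite{GY} needs a budget $MT$ of order $\log\log(1/\epsilon)$ to guarantee $L^2$ accuracy $\epsilon$, and a budget of this order suffices. The best constant in front of $\log\log(1/\epsilon)$ is not determined here. Our controls are designed for zero running reward, and we do not claim that the iteration of \cite{GY} finds them. It remains open whether a method based on the maximum principle can attain the same rate.

\end{document}
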